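# A short proof of the loading asymptotics in the Markov-switching dynamic matrix factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Xu, Kong and Guo (2025) derived the consistency, convergence rates and limit distributions of the quasi-maximum likelihood estimator of the loadings in a matrix factor model with hidden regimes. We give a short proof of these results that uses no filtering or smoothing recursion. One variational inequality yields consistency and shows that the fitted dynamics do not degenerate. One row-wise expansion then yields both the rates and the normal limits. The parameter space is unrestricted, and the transition matrix may have zero entries. The argument also squares the original consistency bound and halves the required number of moments.

*Keywords:* Matrix time series, Markov-switching model, Quasi-maximum likelihood, Variational inequality

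## 1 Introduction

Matrix factor models describe a large matrix time series through row loadings, column loadings and a small latent matrix (Wang et al. 2019; Yu et al. 2022). For vector data, loadings that switch with a hidden Markov chain were studied by Urga and Wang (2024) and by Barigozzi and Massacci (2025). Yuan et al. (2025), henceforth YXKG, combined the two structures and added autoregressive factors. They call the result the Markov-switching dynamic matrix factor (Ms-DMF) model.

Their main result is the asymptotic theory of the quasi-maximum likelihood estimator (QMLE) of the loadings, stated in three parts as their Theorems 1, 3 and 4. The only proof we know is theirs, which adapts that of Urga and Wang. It expands the predictive densities by Woodbury's identity and follows the errors through the filter and the smoother. It then bounds the terms of the estimating equation one at a time, once for the rates and again for normality. Along the way it uses a positive lower bound on all transition probabilities, and it treats the estimated variances and loading scales as bounded above and below. These properties are not among the stated assumptions.

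We prove all three parts without those extra conditions, in three steps.

1. Comparing the QMLE with a model whose factors are independent shows that the fitted signal has nearly as small a residual as the true signal. Both have bounded rank, and consistency follows.
2. A second comparison of the same kind bounds the fitted dynamics. Each wrong regime label then costs a multiple of $pq$ in log posterior probability, so the whole regime path is recovered.
3. The noise in the estimating equation is Lipschitz in the loadings, with a vanishing constant. It therefore has to be evaluated only at the true loadings.

The uniform recovery of the states and the consistency of the transition matrix (Theorems 2(1) and 5 of YXKG) are obtained on the way.

The ingredients have precedents. The variational form of the likelihood is that of Neal and Hinton (1998). Testing it with a Gaussian centred at the truth is familiar from variational Bayes theory (Alquier and Ridgway 2020). Pairing bounded rank with a spectral norm bound is standard for least squares (Moon and Weidner 2015). The pigeonhole matching of regimes and the per-period residual gap come from Urga and Wang (2024), and our sum over wrong paths is a Peierls-type count. The passage from consistency through exact classification to inference appears in Bonhomme and Manresa (2015) and Chen et al. (2026). The limiting estimating equation is the projected equation of Yu et al. (2022), which YXKG also use. For related high-dimensional likelihood theory, see Barigozzi (2023) and Cui and Xu (2026).

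Section 2 recalls the model and Section 3 the estimator. Section 4 states the assumptions and results, and Section 5 concludes. All proofs are in the Supplement.

Throughout, $(p,q,n)\to\infty$ jointly, $N=pq$ and $\delta=\min\{\sqrt N,\sqrt n\}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The projection onto the column space of $A$ is $P_A$, and $M_A=I-P_A$. The relation $a\lesssim b$ means $a\le O_p(1)\,b$, with one factor $O_p(1)$ serving for all times, rows and regime paths. Asymptotic statements are understood to hold with probability tending to one.

## 2 Markov-switching Dynamic Matrix Factor Model

For $t\in[n]$, the $p\times q$ observations satisfy

$$
Y_t=R_{s_t}F_tC_{s_t}^\top+E_t,\qquad F_t=B_{s_t}+\Phi_{s_t}F_{t-1}\Gamma_{s_t}^\top+\epsilon_t. \tag{1}
$$

Here $F_t$ is $k_1\times k_2$, and $s=(s_t)$ is a Markov chain on $[M]$ with transition matrix $P=(p_{ij})$. Put $r=k_1k_2$. In vectorized form,

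$$
y_t=\Lambda_{s_t}f_t+e_t,\qquad f_t=b_{s_t}+\Psi_{s_t}f_{t-1}+\varepsilon_t,
$$

where $\Lambda_k=C_k\otimes R_k$ and $\Psi_k=\Gamma_k\otimes\Phi_k$. The innovation $\varepsilon_t$ is independent of the chain and of the past factors. It has mean zero and covariance $\sigma_\epsilon^2I_r$, with $\sigma_\epsilon>0$.

A superscript $0$ marks true values. The numbers $M,k_1,k_2$ and the true parameters of the chain and of the factor equation are fixed. The true signal is $x_t^0=\Lambda^0_{s_t}f_t$.

## 3 Estimation

Let $\theta$ collect $(R_k,C_k,B_k,\Phi_k,\Gamma_k)_{k\in[M]}$, $P$, $\sigma^2_\epsilon>0$ and a working noise variance $\sigma^2>0$. To distinguish them from the realized $(s,f)$, we write $(z,g)$ for the latent regimes and factors over which the likelihood integrates. Let $\nu_\theta$ be their law under (1) with Gaussian innovations. As in YXKG, the initial law carries no parameter: $g_0=0$, and $z_1$ has a fixed law with positive masses. The log quasi-likelihood is

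$$
\ell(\theta)=\log\int(2\pi\sigma^2)^{-nN/2}\exp\Big\{-\frac1{2\sigma^2}\sum_t\|y_t-\Lambda_{z_t}g_t\|^2\Big\}\,d\nu_\theta(z,g).
$$

The QMLE $\hat\theta$ is any global maximizer of $\ell$; like YXKG, we take its existence as given. Our conclusions about the loadings depend only on their column spaces, so no rotation or sign convention is needed.

Let $\Pi$ denote the posterior law of $(z,g)$ at $\hat\theta$, and also expectation under that law. The smoothed regime probabilities are $\hat w^{(k)}_{t|n}=\Pi(z_t=k)$. Write $x_t=\operatorname{vec}X_t=\hat\Lambda_{z_t}g_t$ for the fitted signal, which is random under $\Pi$. Let $\mathbf Y,\mathbf E,\mathbf X,\mathbf X^0$ be the $N\times n$ matrices with columns $y_t,e_t,x_t,x_t^0$.

For a law $Q$ of $(z,g)$ with finite second moments, define

$$
\mathcal L(Q,\theta)=-\frac{nN}2\log(2\pi\sigma^2)-\frac1{2\sigma^2}\,Q\sum_t\|y_t-\Lambda_{z_t}g_t\|^2-\mathrm{KL}(Q\,\|\,\nu_\theta),
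$$

where KL is the Kullback–Leibler divergence. The optimality of $\hat\theta$ is used only through the next lemma.

**Lemma 1.** *For all $Q$ and $\theta$,*

$$
\mathcal L(Q,\theta)\le\mathcal L(\Pi,\hat\theta). \tag{2}
$$

*In particular:*

(a) $nN\hat\sigma^2=\Pi\|\mathbf Y-\mathbf X\|^2$;

(b) $\hat p_{ij}\sum_ln_{il}=n_{ij}$, *where* $n_{ij}=\sum_{t\ge2}\Pi(z_{t-1}=i,z_t=j)$;

(c) $\sum_t\Pi[I_{(z_t=k)}(Y_t-X_t)X_t^\top]=0$ *for each $k$, and likewise with $Y_t$ and $X_t$ transposed.*

## 4 Assumptions and asymptotic results

### 4.1 Assumptions

We keep the labels of YXKG and list only the conditions that we use. The constants $c_0,c_1$ are positive, and each bound holds for all values of the free indices.

**Assumption A.** The chain is irreducible and aperiodic, with stationary probabilities $\pi_k^0>0$.

**Assumption B.**

- (1) $R_k^{0\top}R_k^0=pD_k^{(1)}$ and $C_k^{0\top}C_k^0=qD_k^{(2)}$, for fixed positive definite diagonal matrices $D_k^{(1)},D_k^{(2)}$. The rows of $R_k^0$ and $C_k^0$ have norm at most $c_0$.
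- (2) For $k\ne l$, $\min_t\|M_{\Lambda_l^0}\Lambda_k^0f_t\|^2\ge c_1N$.

Put $\tilde F_t=(D_{s_t}^{(1)})^{1/2}F_t(D_{s_t}^{(2)})^{1/2}$ and $\tilde f_t=\operatorname{vec}\tilde F_t$.

**Assumption C.**

- (1) $\mathbb E\|F_t\|^\alpha\le c_0$ for some $\alpha>8$.
- (2.2), (2.3) The matrices $(n\pi_k^0)^{-1}\sum_{s_t=k}\tilde F_t\tilde F_t^\top$ and $(n\pi_k^0)^{-1}\sum_{s_t=k}\tilde F_t^\top\tilde F_t$ converge in probability to positive definite limits $\Sigma^{(1)}_{F_k}$ and $\Sigma^{(2)}_{F_k}$.
- (2.4) For any sets $\mathcal A\subset\{t:s_t=k\}$ such that $|\mathcal A|/n$ has a positive limit, $(|\mathcal A|^{-1}\sum_{t\in\mathcal A}f_tf_t^\top)^{-1}=O_p(1)$.

**Assumption D.**

- (1) $\mathbb Ee_{t,ij}=0$ and $\mathbb E|e_{t,ij}|^\alpha\le c_0$.
- (2.1) $\sum_{i_1,j_1}|\mathbb E(e_{t,ij}e_{t,i_1j_1})|\le c_0$.
- (2.2) $\sum_{i_1,j_1}|\mathbb E(e_{t,ij_1}e_{t,i_1j})|\le c_0$.
- (3.1) $\mathbb E\big|\sum_{s_t=k}\{e_{t,ij}e_{t,i_1j_1}-\mathbb E(e_{t,ij}e_{t,i_1j_1})\}\big|^2\le c_0n$.
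- (3.2) $\mathbb E\big|\sum_{s_t=k}\sum_{i_1,j_1}a_{i_1j_1}\{e_{t,ij_1}e_{t,i_1j}-\mathbb E(e_{t,ij_1}e_{t,i_1j})\}\big|^2\le c_0nN$ for all constants $|a_{i_1j_1}|\le1$.
- (4) $\mathbb E\|N^{-1/2}R_k^{0\top}E_tC_k^0\|^\beta\le c_0$ for some $\beta\ge2$.

**Assumption E.** $\mathbb E\|\sum_{s_t=k}F_t\,v^\top E_tw\|^2\le c_0n$ for all deterministic unit vectors $v,w$.

**Assumption F.** With $e_{t,i\cdot}$ and $e_{t,\cdot j}$ the $i$th row and $j$th column of $E_t$, both written as columns,

$$
\frac1{\sqrt{qn}}\sum_{s_t=k}(D_k^{(1)})^{1/2}F_tC_k^{0\top}e_{t,i\cdot}\xrightarrow{d}\mathcal N(0,\Omega_{1i}),
$$

$$
\frac1{\sqrt{pn}}\sum_{s_t=k}(D_k^{(2)})^{1/2}F_t^\top R_k^{0\top}e_{t,\cdot j}\xrightarrow{d}\mathcal N(0,\Omega_{2j}).
$$

Some results also require the growth condition

$$
n^{8/\alpha}/N\to0,\qquad n^{2/\alpha+2/\beta}/N\to0. \tag{G}
$$

All of these follow from the hypotheses of YXKG, who require $\alpha>16$ and $n^{16/\alpha}/N\to0$. The sets in C(2.4) may depend on the data, as they do in the original proof. Conditions C(2.1), D(2.3), D(3.3) and D(3.4) of YXKG are not needed.

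### 4.2 Asymptotic results

**Theorem 1 (Consistency of the loading spaces).** *Under Assumptions A–D, the estimated regimes can be labelled so that, for each $k$,*

$$
N^{-1}\|M_{\hat\Lambda_k}\Lambda_k^0\|^2=O_p(1/\delta).
$$

The bound in YXKG is $O_p(1/\sqrt\delta)$. We keep this labelling from now on.

**Theorem 2 (Recovery of the states).** *Under Assumptions A–D:*

(1) $\hat p_{ij}\xrightarrow{p}p_{ij}^0$ *for all $i,j$.*

(2) *If (G) also holds, then with probability tending to one,*

$$
\sup_{t,k}|\hat w_{t|n}^{(k)}-I_{(s_t=k)}|\le\Pi(z\ne s)\le e^{-\sqrt N}.
$$

Define the normalized loadings $\tilde R_k=\hat R_k(\hat R_k^\top\hat R_k/p)^{-1/2}$ and $\tilde R_k^0=R_k^0(D_k^{(1)})^{-1/2}$. Denote their $i$th rows, written as columns, by $\tilde\gamma_{k,i}$ and $\tilde\gamma^0_{k,i}$. Define $\tilde C_k,\tilde C_k^0,\tilde c_{k,j},\tilde c^0_{k,j}$ in the same way.

**Theorem 3 (Convergence rates).** *Under Assumptions A–E and (G), for each $k$ there are matrices $\tilde H_{1k},\tilde H_{2k}$ such that*

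$$
\frac1p\|\tilde R_k-\tilde R_k^0\tilde H_{1k}\|^2=O_p\Big(\frac1{nq}+\frac1{p^2q^2}+\frac1{n^2p}\Big),
$$

$$
\frac1q\|\tilde C_k-\tilde C_k^0\tilde H_{2k}\|^2=O_p\Big(\frac1{np}+\frac1{p^2q^2}+\frac1{n^2q}\Big).
$$

*For $j=1,2$, both $\tilde H_{jk}^\top\tilde H_{jk}$ and $\tilde H_{jk}\tilde H_{jk}^\top$ equal $I_{k_j}+o_p(1)$.*

**Theorem 4 (Asymptotic normality).** *Let Assumptions A–F and (G) hold, and fix $k,i,j$.*

(1) *If $qn=o(\min\{p^2q^2,n^2p\})$, then*

$$
\sqrt{qn}\,\tilde H_{1k}(\tilde\gamma_{k,i}-\tilde H_{1k}^\top\tilde\gamma^0_{k,i})\xrightarrow{d}\mathcal N\big(0,(\pi_k^0)^{-2}(\Sigma_{F_k}^{(1)})^{-1}\Omega_{1i}(\Sigma_{F_k}^{(1)})^{-1}\big).
$$

(2) *If $pn=o(\min\{p^2q^2,n^2q\})$, then*

$$
\sqrt{pn}\,\tilde H_{2k}(\tilde c_{k,j}-\tilde H_{2k}^\top\tilde c^0_{k,j})\xrightarrow{d}\mathcal N\big(0,(\pi_k^0)^{-2}(\Sigma_{F_k}^{(2)})^{-1}\Omega_{2j}(\Sigma_{F_k}^{(2)})^{-1}\big).
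$$

YXKG print the true rows in Theorem 4 without a tilde. The expansion in their proof is centred at the normalized rows, as here.

## 5 Conclusions and Discussions

The factor dynamics make the Ms-DMF likelihood hard to compute, but they have little part in the theory of the loadings. For consistency they enter only through a nonnegative divergence, which is dropped. Afterwards it is enough to know that the fitted dynamics are bounded and nondegenerate. This is Lemma C.1, which a reader who grants the bounds used implicitly by YXKG can skip.

The results concern the exact quasi-likelihood and its posterior, as defined by YXKG. We make no claim about the error of the approximate recursions of Kim (1994) used in computation. We also do not treat two further statements of YXKG that the loading theory does not need: pointwise state recovery without a growth condition (their Theorem 2(2)) and the rates for the autoregressive coefficients (their Theorem 6).

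---

# Supplement

## A Details for estimation

**Proof of Lemma 1.** Let $\Pi_\theta$ be the posterior at $\theta$. Bayes' formula gives $\ell(\theta)-\mathcal L(Q,\theta)=\mathrm{KL}(Q\,\|\,\Pi_\theta)\ge0$. Hence

$$
\mathcal L(Q,\theta)\le\ell(\theta)\le\ell(\hat\theta)=\mathcal L(\Pi,\hat\theta).
$$

In particular, $\hat\theta$ maximizes $\mathcal L(\Pi,\cdot)$. Maximizing over $\sigma^2$ gives (a). The matrix $P$ enters only through $\sum n_{ij}\log p_{ij}$, which gives (b). Differentiation in $R_k$ gives $\sum_t\Pi[I_{(z_t=k)}(Y_t-X_t)\hat C_kG_t^\top]=0$, where $g_t=\operatorname{vec}G_t$. Multiplying on the right by $\hat R_k^\top$ gives (c), and $C_k$ is treated in the same way. ∎

Inequality (2) holds for every realization, so $Q$ may depend on the unobserved $(s,f)$.

## B Details for Theorem 1

**Step (1): The residual.** Under $Q$, let $z=s$ and let the $g_t\sim\mathcal N(f_t,I_r/N)$ be independent. Let $\theta$ have the true loadings, $\sigma^2=\hat\sigma^2$, $p_{ij}=1/M$, and independent standard normal factors; that is, $B_k,\Phi_k,\Gamma_k$ vanish and $\sigma_\epsilon=1$. Then

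$$
Q\sum_t\|y_t-\Lambda^0_{z_t}g_t\|^2=\|\mathbf E\|^2+O(n),
$$

$$
\mathrm{KL}(Q\,\|\,\nu_\theta)=O(n)+\tfrac12\sum_t(\|f_t\|^2+r\log N)\lesssim n\log N.
$$

Apply (2) and drop $\mathrm{KL}(\Pi\,\|\,\nu_{\hat\theta})\ge0$. With Lemma 1(a), this gives

$$
nN\hat\sigma^2=\Pi\|\mathbf Y-\mathbf X\|^2\le\|\mathbf E\|^2+O(n)+\hat\sigma^2O_p(n\log N).
$$

Since $\|\mathbf E\|^2\lesssim nN$ and $\log N=o(N)$, we obtain

$$
\hat\sigma^2=O_p(1),\qquad\Pi\|\mathbf Y-\mathbf X\|^2\le\|\mathbf E\|^2+O_p(n\log N). \tag{B.1}
$$

**Step (2): The signal.** Put $S_k=(nN)^{-1}\sum_{s_t=k}e_te_t^\top$. Split each product of errors into its centred part and its mean. By D(3.1) and D(2.1), every row of $S_k$ satisfies

$$
\mathbb E\|\text{row}\|^2\le\frac{2c_0}{nN}+\frac{2c_0^2}{N^2}=O\Big(\frac1{N\delta^2}\Big). \tag{B.2}
$$

Therefore $\|\mathbf E\|_2^2\le nN\sum_k\|S_k\|\lesssim nN/\delta$.

For every $(z,g)$, the matrix $\mathbf D=\mathbf X-\mathbf X^0$ has rank at most $2Mr$. Hence $|\operatorname{tr}(\mathbf E^\top\mathbf D)|\le\sqrt{2Mr}\,\|\mathbf E\|_2\|\mathbf D\|$, and

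$$
\|\mathbf Y-\mathbf X\|^2-\|\mathbf E\|^2=\|\mathbf D\|^2-2\operatorname{tr}(\mathbf E^\top\mathbf D)\ge\tfrac12\|\mathbf D\|^2-4Mr\|\mathbf E\|_2^2.
$$

Average under $\Pi$, and use (B.1) and $\log N\le N/\delta$. This gives

$$
\Pi\|\mathbf X-\mathbf X^0\|^2\lesssim nN/\delta. \tag{B.3}
$$

**Step (3): The labels.** Let $m_t$ minimize $\|M_{\hat\Lambda_j}x_t^0\|$ over $j\in[M]$. The minimum is at most $\|x_t-x_t^0\|$ for every $(z,g)$. By Assumption A and the pigeonhole principle, for each $k$ there are a label $j(k)$ and a set $\mathcal A$ of $\lfloor n\pi_k^0/(2M)\rfloor$ times at which $s_t=k$ and $m_t=j(k)$. By C(2.4) and (B.3),

$$
n\|M_{\hat\Lambda_{j(k)}}\Lambda_k^0\|^2\lesssim\sum_{t\in\mathcal A}\|M_{\hat\Lambda_{j(k)}}\Lambda_k^0f_t\|^2\lesssim nN/\delta.
$$

It remains to show that $k\mapsto j(k)$ is injective. Put $U_k^0=\tilde R_k^0/\sqrt p$, $V_k^0=\tilde C_k^0/\sqrt q$ and $W_k^0=V_k^0\otimes U_k^0$. These have orthonormal columns, and $x_t^0=\sqrt NW^0_{s_t}\tilde f_t$. The last display gives $\|M_{\hat\Lambda_{j(k)}}W_k^0\|^2\lesssim1/\delta$. Thus $\hat\Lambda_{j(k)}$ has full rank $r$, and

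$$
\|P_{\hat\Lambda_{j(k)}}-P_{\Lambda_k^0}\|^2=2\|M_{\hat\Lambda_{j(k)}}W_k^0\|^2\lesssim1/\delta. \tag{B.4}
$$

For $k\ne l$, B(2) gives

$$
c_1\le N^{-1}\|(P_{\Lambda_k^0}-P_{\Lambda_l^0})\Lambda_k^0f_1\|^2\lesssim\|P_{\Lambda_k^0}-P_{\Lambda_l^0}\|^2.
$$

So (B.4) excludes $j(k)=j(l)$, and we relabel to make $j(k)=k$. ∎

**A choice of bases.** By the polar decomposition, we can choose orthonormal bases $U_k,V_k$ of the column spaces of $\hat R_k,\hat C_k$ such that $U_k^\top U_k^0$ and $V_k^\top V_k^0$ are symmetric and positive semidefinite. The eigenvalues $\tau_i$ of $U_k^\top U_k^0$ lie in $[0,1]$, so

$$
\|U_k-U_k^0\|^2=2\sum_i(1-\tau_i)\le2\sum_i(1-\tau_i^2)=2\|M_{U_k^0}U_k\|^2. \tag{B.5}
$$

The same holds for $V_k$. Put $W_k=V_k\otimes U_k$. By (B.4),

$$
\|U_k^\top U_k^0\|^2\,\|V_k^\top V_k^0\|^2=\|W_k^\top W_k^0\|^2=k_1k_2-O_p(1/\delta).
$$

The two factors are at most $k_1$ and $k_2$, so each is within $O_p(1/\delta)$ of its bound. Hence $U_k-U_k^0$, $V_k-V_k^0$ and $W_k-W_k^0$ all have norm $o_p(1)$.

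## C Details for Theorem 2

**Proof of part (1).** Let $d(z)=\#\{t:z_t\ne s_t\}$. If $z_t=l\ne s_t$, then B(2) and $M_{\hat\Lambda_l}x_t=0$ give

$$
\sqrt{c_1N}\le\|M_{\Lambda_l^0}x_t^0\|\le\|x_t-x_t^0\|+\|P_{\hat\Lambda_l}-P_{\Lambda_l^0}\|\,\|x_t^0\|.
$$

Square this, sum over such $t$, and apply (B.3) and (B.4):

$$
\Pi[d(z)]\lesssim n/\delta. \tag{C.1}
$$

The transition counts of $z$ and $s$ differ by at most $2d(z)$, so $n_{ij}/n\xrightarrow{p}\pi_i^0p_{ij}^0$. Lemma 1(b) completes the proof. ∎

For part (2) we express the factors in the bases just chosen. Write $\hat\Lambda_k=\sqrt NW_kT_k$ with $T_k$ invertible, and put $\tilde g_t=T_{z_t}g_t$. Then $x_t=\sqrt NW_{z_t}\tilde g_t$. Define

$$
A_k=T_k^{-1}/\hat\sigma_\epsilon,\qquad\Theta_{ik}=\big(-\hat b_k/\hat\sigma_\epsilon,\ -\hat\Psi_kA_i,\ A_k\big),\qquad\zeta_t=(1,\tilde g_{t-1}^\top,\tilde g_t^\top)^\top.
$$

Under $\nu_{\hat\theta}$, the pair $(z,\tilde g)$ has density $(2\pi)^{-nr/2}\exp(-\sum_tJ_t)$, where

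$$
J_t(z,\tilde g)=-\log\hat p_{z_{t-1}z_t}-\log|\det A_{z_t}|+\tfrac12\|\Theta_{z_{t-1}z_t}\zeta_t\|^2.
$$

For $t=1$ we read $\tilde g_0=0$, and $\hat p_{z_0z_1}$ is the initial probability of $z_1$.

**Lemma C.1.** *Under Assumptions A–D, all $\Theta_{ik}$ and all $\log|\det A_k|$ are $O_p(1)$.*

**Proof.** In the first two steps, fix $(i,k)$ with $p_{ik}^0>0$ and sum over $3\le t\le n$. Put $\chi_t=I_{(s_{t-1}=i,s_t=k)}$ and $\chi_t^z=I_{(z_{t-1}=i,z_t=k)}$.

**Step (1): The true Gram matrix.** Let $\zeta_t^0=(1,\tilde f_{t-1}^\top,\tilde f_t^\top)^\top$ and $K^0_{ik}=n^{-1}\sum_t\chi_t\zeta_t^0\zeta_t^{0\top}$. When $\chi_t=1$, the vector $\zeta_t^0$ is a fixed invertible linear image of $v_t+w_t$, where

$$
v_t=\big(1,(b_i^0+\Psi_i^0f_{t-2})^\top,0^\top\big)^\top,\qquad w_t=(0,\varepsilon_{t-1}^\top,\varepsilon_t^\top)^\top.
$$

Let $\Sigma_w=(\sigma_\epsilon^0)^2\operatorname{diag}(0,I_{2r})$. By C(1), the matrices

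$$
\chi_t\{(v_t+w_t)(v_t+w_t)^\top-v_tv_t^\top-\Sigma_w\}
$$

have bounded second moments. They have mean zero given the chain and $f_1,\dots,f_{t-2}$. They are thus uncorrelated at lags of two or more, and their average is $o_p(1)$.

The remaining average $n^{-1}\sum_t\chi_t(v_tv_t^\top+\Sigma_w)$ is $O_p(1)$. Its first diagonal entry is $\bar\chi=n^{-1}\sum_t\chi_t\xrightarrow{p}\pi_i^0p_{ik}^0>0$. The Schur complement of that entry is at least $\bar\chi(\sigma_\epsilon^0)^2I_{2r}$. The determinant is therefore bounded away from zero, and $(K_{ik}^0)^{-1}=O_p(1)$.

**Step (2): The posterior Gram matrix.** Let $K_{ik}=n^{-1}\sum_t\Pi[\chi_t^z\zeta_t\zeta_t^\top]$. We claim that

$$
n^{-1}\sum_t\chi_t\,\Pi\|\chi_t^z\zeta_t-\zeta_t^0\|^2=o_p(1).
$$

The part with $\chi_t^z=1$ is $o_p(1)$ by (B.3), because $z_t=s_t$ implies

$$
\|\tilde g_t-\tilde f_t\|\le N^{-1/2}\|x_t-x_t^0\|+\|W_{s_t}-W_{s_t}^0\|\,\|\tilde f_t\|.
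$$

By Cauchy–Schwarz, the part with $\chi_t^z=0$ is at most $(2\Pi[d(z)]/n)^{1/2}(n^{-1}\sum_t\|\zeta_t^0\|^4)^{1/2}$. This is $o_p(1)$ by (C.1), which proves the claim.

Minkowski's inequality now gives $(v^\top K_{ik}v)^{1/2}\ge(v^\top K^0_{ik}v)^{1/2}-o_p(1)$, uniformly over unit vectors $v$. Hence $K_{ik}^{-1}=O_p(1)$.

**Step (3): Comparison.** Apply (2) with $Q$ the law of $(z,\tilde g)$ under $\Pi$. Let $\theta$ have loadings $\sqrt pU_k$ and $\sqrt qV_k$, the same $\hat\sigma^2$ and $\hat P$, and independent standard normal factors. The residual, entropy and transition terms cancel, leaving

$$
\Pi\sum_t\big\{\|\Theta_{z_{t-1}z_t}\zeta_t\|^2-2\log|\det A_{z_t}|\big\}\le\Pi\sum_t\|\tilde g_t\|^2=N^{-1}\Pi\|\mathbf X\|^2\lesssim n.
$$

Put $\hat\pi_k=n^{-1}\sum_t\Pi(z_t=k)$, which tends to $\pi_k^0>0$ by (C.1). Then

$$
0\le\sum_{(i,k):\,p_{ik}^0>0}\operatorname{tr}(\Theta_{ik}K_{ik}\Theta_{ik}^\top)\le O_p(1)+2\sum_k\hat\pi_k\log|\det A_k|. \tag{C.2}
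$$

Let $m$ be the largest $\|\Theta_{ik}\|$ with $p_{ik}^0>0$. By irreducibility, each $A_k$ is a block of one of these matrices, so $\log|\det A_k|\le rm$. Step (2) and (C.2) give $m^2\lesssim1+m$, that is, $m=O_p(1)$.

Each $\log|\det A_k|$ is now bounded above in probability, and (C.2) then bounds each one below. Thus $A_k^{-1}=O_p(1)$. It follows that $\hat\Psi_k=O_p(1)$, which also bounds the $\Theta_{ik}$ with $p_{ik}^0=0$. ∎

**Proof of part (2).** Put $\lambda_t=1+\|y_t\|/\sqrt N$. The moment conditions C(1), D(1) and D(4) give $\sum_t\lambda_t^2\lesssim n$ and, by a union bound,

$$
\max_t(\lambda_t+\|f_t\|)\lesssim n^{1/\alpha},\qquad\max_{t,k}\|P_{\Lambda_k^0}e_t\|\lesssim n^{1/\beta}.
$$

**Step (1): The cost of a wrong label.** Let $s_t=k\ne l$. By B(2), $x_t^{0\top}(P_{\Lambda_k^0}-P_{\Lambda_l^0})x_t^0\ge c_1N$. Replace $x_t^0$ by $y_t$, and then the true projections by the estimated ones. By (B.4), (G) and $\alpha>8$, the total change is

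$$
\lesssim\sqrt N\,n^{1/\alpha+1/\beta}+n^{2/\beta}+Nn^{2/\alpha}\delta^{-1/2}=o(N).
$$

Hence, for all $t$ and all $l\ne s_t$,

$$
\|M_{\hat\Lambda_l}y_t\|^2-\|M_{\hat\Lambda_{s_t}}y_t\|^2\ge c_1N/2. \tag{C.3}
$$

**Step (2): The factors given a path.** Put $u_t(z)=W_{z_t}^\top y_t/\sqrt N$ and $\xi_t=\tilde g_t-u_t(z)$. The posterior density of $(z,\xi)$ is proportional to $e^{-\mathcal H}$, where

$$
\mathcal H(z,\xi)=\frac1{2\hat\sigma^2}\sum_t\big\{\|M_{\hat\Lambda_{z_t}}y_t\|^2+N\|\xi_t\|^2\big\}+\sum_tJ_t\big(z,u(z)+\xi\big).
$$

Fix $z$ with $\Pi(z)>0$. Each $J_t$ is a convex quadratic in $\xi$. So, given $z$, the vector $\xi$ is Gaussian with covariance at most $(\hat\sigma^2/N)I$, and its mean $\bar\xi$ solves $\nabla_\xi\mathcal H=0$. Only $J_t$ and $J_{t+1}$ involve $\xi_t$, so Lemma C.1 and (B.1) give

$$
\|\bar\xi_t\|\lesssim N^{-1}\sum_{|t'-t|\le1}(\lambda_{t'}+\|\bar\xi_{t'}\|).
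$$

Take the maximum over $t$, or the sum of squares, and absorb the terms in $\bar\xi$ on the left. Uniformly in $z$,

$$
\max_t\|\bar\xi_t\|\lesssim n^{1/\alpha}/N,\qquad\sum_t\|\bar\xi_t\|^2\lesssim n/N^2. \tag{C.4}
$$

**Step (3): The sum over paths.** By Jensen's inequality,

$$
\log\frac{\Pi(s)}{\Pi(z)}=\log\Pi\big[e^{\mathcal H(z,\xi)-\mathcal H(s,\xi)}\mid z\big]\ge\Pi\big[\mathcal H(z,\xi)-\mathcal H(s,\xi)\mid z\big].
$$

At most $2d(z)$ of the terms $J_t$ differ between $\mathcal H(z,\xi)$ and $\mathcal H(s,\xi)$. By Lemma C.1, those for $z$ are at least $-O_p(1)$. The path $s$ uses only transitions with $p_{ij}^0>0$, whose estimates are bounded away from zero by part (1). By Lemma C.1 and Step (2), the terms for $s$ therefore have conditional mean $\lesssim n^{2/\alpha}$. With (C.3) and (B.1), we get, for all $z$ simultaneously,

$$
\log\frac{\Pi(s)}{\Pi(z)}\ge d(z)\Big\{\frac{c_1N}{4\hat\sigma^2}-O_p(n^{2/\alpha})\Big\}\ge2\sqrt N\,d(z).
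$$

Under (G), $n$ is at most a power of $N$. Consequently

$$
\Pi(z\ne s)\le\big(1+Me^{-2\sqrt N}\big)^n-1\le e^{-\sqrt N}.\qquad∎
$$

The conditional means $u_t(z)+\bar\xi_t$ of $\tilde g_t$ are uniformly $\lesssim n^{1/\alpha}$. Combining the last bound with (C.4) at $z=s$ therefore gives

$$
\sum_t\big\|\Pi[I_{(z_t=k)}\tilde g_t]-I_{(s_t=k)}W_k^\top y_t/\sqrt N\big\|^2\lesssim n/N^2. \tag{C.5}
$$

## D Details for Theorem 3

Fix $k$ and drop it from the notation for the bases. Put $a=\|U-U^0\|+\|V-V^0\|$, which is $o_p(1)$.

For a matrix $A$ with $p$ rows $A_{i\cdot}$, write $A=O_{\rm row}(b)$ if $\sqrt p\,\|A_{i\cdot}\|\lesssim\kappa_ib$ for all $i$, where $\max_i\mathbb E\kappa_i^2=O(1)$. This implies $\|A\|\lesssim b$. It also implies $\sqrt p\,\|A_{i\cdot}\|\lesssim b$ for any one given $i$. One expansion will thus serve for both Theorems 3 and 4.

**Step (1): The estimating equation.** When $z_t=k$, we have $X_t=\sqrt NU\tilde G_tV^\top$, where $\tilde g_t=\operatorname{vec}\tilde G_t$. Put $\Delta=n^{-1}\sum_t\Pi[I_{(z_t=k)}\tilde G_t\tilde G_t^\top]$. Multiplying Lemma 1(c) on the right by $U/(nN)$ gives

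$$
U\Delta=\frac1{n\sqrt N}\sum_tY_tV\,\Pi[I_{(z_t=k)}\tilde G_t]^\top=\frac1{nN}\sum_{s_t=k}Y_tVV^\top Y_t^\top U+O_{\rm row}(1/N).
$$

The second equality follows from (C.5) and Cauchy–Schwarz, with $\kappa_i^2=(nq)^{-1}\sum_{t,j}y_{t,ij}^2$.

To separate signal from noise, let $v_1,\dots,v_{k_2}$ be the columns of $V$, and define

$$
Z=\frac1{nN}\sum_{s_t=k}(e_tx_t^{0\top}+x_t^0e_t^\top)+S_k,\qquad Z[U,V]=\sum_l(v_l\otimes I_p)^\top Z(v_l\otimes U).
$$

The operation $[U,V]$ is linear and sends $\operatorname{vec}(A)\operatorname{vec}(B)^\top$ to $AVV^\top B^\top U$. Hence

$$
U\Delta=U^0\Delta^0+Z[U,V]+O_{\rm row}(1/N), \tag{D.1}
$$

where, by C(2.2) and $a=o_p(1)$,

$$
\Delta^0=\Big(\frac1n\sum_{s_t=k}\tilde F_tV^{0\top}VV^\top V^0\tilde F_t^\top\Big)U^{0\top}U\xrightarrow{p}\pi_k^0\Sigma_{F_k}^{(1)}.
$$

**Step (2): Moving to the true loadings.** By B(1) and Assumption E, each entry of $Z-S_k$ has second moment $O(1/(nN^2))$. So the rows of $Z$ also satisfy the order bound in (B.2). Let $Z^{(i)}$ consist of the $q$ rows of $Z$ that correspond to row $i$ of $Y_t$. Then $\mathbb E\|Z^{(i)}\|^2=O(1/(p\delta^2))$.

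Row $i$ of $Z[U,V]$ is $\sum_lv_l^\top Z^{(i)}(v_l\otimes U)$. Replacing the three bounded factors $v_l,v_l,U$ by their true values, one at a time, changes it by $O(a\|Z^{(i)}\|)$. Thus

$$
Z[U,V]=Z[U^0,V^0]+O_{\rm row}(a/\delta). \tag{D.2}
$$

**Step (3): The noise at the true loadings.** We have

$$
Z[U^0,V^0]=\underbrace{\frac1{n\sqrt N}\sum_{s_t=k}E_tV^0\tilde F_t^\top}_{=:L}+\frac{U^0}{n\sqrt N}\sum_{s_t=k}\tilde F_tV^{0\top}E_t^\top U^0+\frac1{nN}\sum_{s_t=k}E_tV^0V^{0\top}E_t^\top U^0.
$$

By Assumption E and B(1), $L=O_{\rm row}((nq)^{-1/2})$ and the second term is $O_{\rm row}((nN)^{-1/2})$. The $(i,m)$ entry of the third term, multiplied by $\sqrt p$, is

$$
\frac1{nNq}\sum_{j=1}^q\Big[\sum_{s_t=k}\sum_{i_1,j_1}a^{(j)}_{i_1j_1}e_{t,ij_1}e_{t,i_1j}\Big],\qquad a^{(j)}_{i_1j_1}=q\sqrt p\,(V^0V^{0\top})_{j_1j}U^0_{i_1m}.
$$

The coefficients are deterministic and bounded. By D(3.2) and D(2.2), each bracket has $L^2$ norm $O(\sqrt{nN}+n)$. So the third term is $O_{\rm row}((nN)^{-1/2}+N^{-1})$.

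**Step (4): Solving.** Multiplying (D.1) on the left by $U^\top$ now shows that $\Delta=\Delta^0+o_p(1)$. Therefore $\Delta^{-1}=O_p(1)$ and $H:=\Delta^0\Delta^{-1}=I+o_p(1)$. By (D.1), (D.2) and Step (3),

$$
(U-U^0H)\Delta=L+O_{\rm row}\big((nN)^{-1/2}+N^{-1}+a/\delta\big). \tag{D.3}
$$

By (B.5),

$$
\|U-U^0\|\le\sqrt2\,\|U-U^0H\|\lesssim(nq)^{-1/2}+N^{-1}+a/\delta.
$$

The assumptions are symmetric under transposition of $Y_t$, so the same bound holds for $V$ with $p$ and $q$ exchanged. Add the two bounds and absorb $a/\delta$:

$$
a\lesssim(nq)^{-1/2}+(np)^{-1/2}+N^{-1}.
$$

Insert this in (D.3), and use $\dfrac1{\delta\sqrt{np}}\le\dfrac1{n\sqrt p}+\dfrac1{p\sqrt{nq}}$. We arrive at

$$
(U-U^0H)\Delta=L+O_{\rm row}(\omega),\qquad\omega=\frac1N+\frac1{n\sqrt p}+o\Big(\frac1{\sqrt{nq}}\Big). \tag{D.4}
$$

Finally, $\tilde R_k=\sqrt p\,UO$ for an orthogonal matrix $O$. Set $\tilde H_{1k}=HO$, which is asymptotically orthogonal. Then

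$$
\frac1p\|\tilde R_k-\tilde R_k^0\tilde H_{1k}\|^2=\|U-U^0H\|^2\lesssim\frac1{nq}+\frac1{N^2}+\frac1{n^2p}.
$$

Transposition gives the statement for $\tilde C_k$. ∎

## E Details for Theorem 4

The condition in part (1) says that $\omega=o((nq)^{-1/2})$. Since $\Delta$ is symmetric and $O$ is orthogonal, row $i$ of (D.4) gives

$$
\sqrt{qn}\,\tilde H_{1k}(\tilde\gamma_{k,i}-\tilde H_{1k}^\top\tilde\gamma_{k,i}^0)=\sqrt{nN}\,H(U-U^0H)_{i\cdot}^\top=H\Delta^{-1}\sqrt{nN}\,L_{i\cdot}^\top+o_p(1).
$$

Here $H\Delta^{-1}\xrightarrow{p}(\pi_k^0\Sigma_{F_k}^{(1)})^{-1}$, and

$$
\sqrt{nN}\,L_{i\cdot}^\top=\frac1{\sqrt{qn}}\sum_{s_t=k}(D_k^{(1)})^{1/2}F_tC_k^{0\top}e_{t,i\cdot}.
$$

Assumption F and Slutsky's lemma give part (1). Part (2) follows by transposition. ∎
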